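# A Projection Proof of Maximum Roundness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the maximum roundness theorem of Hulth and Grenholm: among all distributions on $\mathbb R^d$ with finite, nonzero variance, roundness is greatest exactly for uniform distribution on a ball. For $d\ge3$ the distribution is projected onto a random subspace of dimension $d-2$, where the theorem follows by expanding a square. Dimensions one and two have separate elementary proofs. No potential theory or calculus of variations is used. The maximal value comes out of the same calculation, and the bound on split gain is deduced for a prototype at the barycentre.

## 1 Introduction

This paper gives a simple proof that balls are the roundest clusters. *Roundness* was introduced by Hulth and Grenholm, 1998, to tell a clustering algorithm when to divide a cluster. Let $x$ and $y$ be independent examples from a distribution $\mu$ on $\mathbb R^d$ with $0<E|x-y|^2<\infty$. The roundness of $\mu$ is

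$$\frac{\left(E|x-y|^{2-d}\right)^{1/(2-d)}}{\left(E|x-y|^2\right)^{1/2}}\quad(d\ne2),\qquad\qquad \frac{\exp E\log|x-y|}{\left(E|x-y|^2\right)^{1/2}}\quad(d=2).\tag{1}$$

The main theorem says that (1) is maximal if and only if $\mu$ is uniform on a ball. It is proved here for every $d\ge1$, without assuming a density or bounded support.

Why should the exponent $2-d$ single out the ball? Picture a cloud of points in three dimensions, and its shadow on a random line. The chance that two points cast nearly the same shadow is inversely proportional to their distance. So $E|x-y|^{-1}$ measures how concentrated the shadows are, that is, the average of $\int f^2$ where $f$ is the density of a shadow. For a given variance the least concentrated density is a parabola, and every shadow of a solid ball is a parabola.

Section 2 outlines the method, section 3 gives examples, and section 4 discusses earlier work. The complete proof of the main theorem is Proof 2 in appendix B. It needs only the conventions of appendix A.

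## 2 The Method

Let $d\ge3$, and give $\mu$ the same mean and variance as the unit ball. There are three steps.

1. Project onto $d-2$ dimensions. The fibres of a ball are then discs. By the formula for the area of a disc, a sphere has a uniform shadow, and the unit ball has the shadow $g(w)=c(1-|w|^2)_+$.

2. Average over all such projections. Since the shadow of a sphere is uniform, the average of $\int f^2$ is at most an explicit multiple of $E|x-y|^{2-d}$. Since $g(w)\ge c(1-|w|^2)$, the variance gives a lower bound for the average of $\int fg$.

3. Insert these two bounds in $\int(f-g)^2\ge0$.

A little noise is added to each shadow, so that $f$ is a bounded function even when $\mu$ is singular.

## 3 Examples

Three rotation invariant clusters in $\mathbb R^3$ illustrate the method. For each of them all shadows have the same density $f$, and letting the noise tend to zero in (4) and (5) below gives $E|x-y|^{-1}=2\int f^2$.

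| Cluster | Shadow | $2\int f^2$ | Roundness |
|---|---|---|---|
| Hollow unit sphere | uniform on $[-1,1]$ | $1$ | $2^{-1/2}\approx0.707$ |
| Standard Gaussian | standard Gaussian | $\pi^{-1/2}$ | $(\pi/6)^{1/2}\approx0.724$ |
| Solid unit ball | $\frac34(1-w^2)_+$ | $6/5$ | $(6/5)^{-3/2}\approx0.761$ |

## 4 Comparison with Other Proofs

**The variational proof** of Hulth and Grenholm, 1998, is written for $d\ge3$. It confines a maximising sequence to a bounded set, extracts a limit, derives the Euler–Lagrange condition, applies the Laplace operator, and finally compares uniform distributions on different sets. Proof 2 uses none of these steps.

**The convexity proof** is the simplest earlier proof known to me. After scaling, the theorem identifies the equilibrium measure of a Coulomb gas in a quadratic field, a classical problem going back to Frostman, 1935. See Chafaï et al., 2014, Corollary 1.3, and Frank and Matzke, 2023, Theorem 2 and Lemma 10. One expands the energy around the ball, using two results from potential theory:

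- the potential of a ball, found from Newton's theorem or Gauss's law;
- strict positivity of the singular energy on nonzero differences of probability measures of finite energy.

The second is usually proved with the Fourier transform of the kernel or a composition formula. In the plane, unbounded supports need further care (Cegrell et al., 1998).

The present proof also rests on a square being nonnegative, but it calls on neither result. For $d\ge3$ the area of a disc does the work of both. The singular kernel is never integrated against a signed measure, and no differential equation is solved.

**Projection methods** are the closest in spirit. Bounding the mean square of projected densities by an energy is standard in fractal geometry; see Kaufman, 1968, and Mattila, 1995, Theorem 9.7. Inequality (5) is that bound with its exact constant. Carrillo and Shu, 2022a,b, decompose anisotropic kernels in two and three dimensions into one-dimensional kernels. They project their candidate minimisers to check the Euler–Lagrange condition, and obtain convexity from the Fourier transform.

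**The parabola** minimises $\int f^2$ for a given variance. This is familiar from Hodges and Lehmann, 1956, and Epanechnikov, 1969. The uniform shadow of a sphere is, for $d=3$, the theorem of Archimedes. The contribution here is to combine these facts in codimension two, which I have not found done for this theorem.

**Low dimensions** are handled with classical tools. The case $d=1$ is an inequality of Plackett, 1947, and is given its usual proof by quantiles. The case $d=2$ combines quantiles with the standard multipole series of the logarithm.

## 5 Discussion

The projection explains why the exponent and the shape belong together. The exponent $2-d$ corresponds to discarding two coordinates, and discarding exactly two coordinates turns a ball into a parabola.

A drawback is that there is nothing to project onto when $d\le2$, so the proof has three cases. The simplification is greatest for $d\ge3$.

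The split gain bound, Theorem 1, is deduced from the main theorem by compactness. As in the original paper, it comes without a numerical rate.

## A Roundness and Split Gain

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^d$ with finite, nonzero variance, and $x,y$ are independent samples from it. The roundness (1) is zero if $E|x-y|^{2-d}=\infty$ for $d\ge3$, or if $E\log|x-y|=-\infty$ for $d=2$.

Let $\sigma$ be the uniform distribution on the unit ball, and let $b$ be a sample from it. Roundness is unchanged by translations and dilations. One may therefore assume that $\mu$ is *normalised*, meaning that it has the mean and variance of $\sigma$:

$$Ex=0,\qquad E|x|^2=\frac d{d+2},\qquad\text{so that}\qquad E|x-y|^2=M:=\frac{2d}{d+2}.\tag{2}$$

The *quantile function* $q$ of a real random variable is the nondecreasing function for which $q(U)$ has the same distribution, where $U$ is uniform on $(0,1)$. The larger of two independent copies is distributed as $q(V)$, where $V$ has density $2u$. For the smaller, the density is $2(1-u)$.

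Split gain is needed only in Theorem 1. If $\mu$ has no atom at the origin, the split gain of a prototype at the origin is

$$\sup_{|\xi|=1}\Delta_\mu(\xi),\qquad\text{where}\qquad\Delta_\mu(\xi)=E\frac{|\xi\cdot x|}{|x|}.$$

The mean of $\Delta_\mu$ over the unit sphere does not depend on $\mu$. Call it $\mathrm{gain}_{\min}$. The split gain lies between $\mathrm{gain}_{\min}$ and $1$, and equals $\mathrm{gain}_{\min}$ for a ball centred at the origin.

The prototype is taken to be at the barycentre, which is where the clustering algorithm moves it. Theorem 1 needs this convention when $d\ge2$, since a distant ball has maximal roundness and split gain close to $1$.

## B The Roundest Distribution

The theorems are numbered as in Hulth and Grenholm, 1998. Write $R$ for the maximal roundness. Theorem 2 is the main result, and its proof does not use Theorem 1.

**Theorem 1** *There is a continuous, strictly decreasing function $T_s$ of $s\le R$, with $T_R=\mathrm{gain}_{\min}$, such that every $\mu$ with mean zero, no atom at the origin and roundness at least $s$ has split gain at most $T_s$.*

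**Proof 1** Let $\tau(s)$ be the supremum of the split gain over these $\mu$. It is bounded and nonincreasing, and $\tau(R)=\mathrm{gain}_{\min}$ by Theorem 2.

To see that $\tau$ is continuous at $R$, take normalised $\mu_n$ without atoms at the origin whose roundness tends to $R$, and unit vectors $\xi_n$. By (2), every subsequence has a further subsequence along which $\xi_n\to\xi$ and $\mu_n$ converges weakly to a probability measure $\nu$. Since second moments are bounded, $\nu$ has mean zero, $E_{\mu_n}|x-y|\to E_\nu|x-y|$, and $E_\nu|x-y|^2\le M$.

The functions $t-\log t$ and, for $d\ge3$, $t^{2-d}$ are nonnegative and lower semicontinuous on $[0,\infty)$. Hence, in every dimension, the numerator of (1) for $\nu$ is at least the limit $R\sqrt M$ of the numerators for $\mu_n$. So $\nu$ is not a point mass, and its roundness is at least $R$. By Theorem 2 it is uniform on a centred ball. The function $|\xi\cdot x|/|x|$ is bounded, continuous in $x\neq0$ and 1-Lipschitz in $\xi$. Therefore $\Delta_{\mu_n}(\xi_n)\to\mathrm{gain}_{\min}$, which proves continuity at $R$.

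Now put

$$T_s=R-s+\int_1^2\tau\bigl(R-t(R-s)\bigr)\,dt.$$

The integral is at least $\tau(s)$, is nonincreasing in $s$, and tends to $\tau(R)$ as $s\to R$. For $s<R$ it is the mean of $\tau$ over $[2s-R,s]$, which is continuous in $s$. The term $R-s$ makes the decrease strict. □

**Theorem 2** *Let $d\ge1$. Among distributions on $\mathbb R^d$ with finite, nonzero variance, $\mu$ has maximal roundness if and only if it is the uniform distribution on a ball.*

**Proof 2** It suffices to show that a normalised $\mu$ satisfies

$$E|x-y|^{2-d}\ge M\ \ (d\ge3),\qquad E\log|x-y|\le-\tfrac14\ \ (d=2),\qquad E|x-y|\le M\ \ (d=1),\tag{3}$$

with equality if and only if $\mu=\sigma$.

***The case $d\ge3$.*** Put $k=d-2$, and let $v$ be the volume of the unit ball in $\mathbb R^k$. Let $P:\mathbb R^d\to\mathbb R^k$ consist of the first $k$ rows of a uniformly random orthogonal matrix. Averages over $P$ are written $\langle\cdot\rangle$, and $E$ is taken with $P$ fixed.

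*Shadows of the ball and the sphere.* The fibre $\{u:|u|\le r,\ Pu=w\}$ is a disc of area $\pi(r^2-|w|^2)_+$. Taking $r=1$, and using $\int(1-|w|^2)_+\,dw=2v/d$, shows that $Pb$ has density

$$g(w)=\frac d{2v}\,(1-|w|^2)_+.$$

The fibre of the shell $1\le|u|\le r$ has the constant area $\pi(r^2-1)$ for $|w|\le1$, smaller area for $1<|w|\le r$, and is empty beyond. Letting $r\downarrow1$ shows that $P$ maps uniform distribution on the unit sphere to uniform distribution on the unit ball of $\mathbb R^k$.

Thus, for fixed $a\ne0$ and random $P$, the point $Pa$ is uniform in the ball of radius $|a|$. For every probability density $h$ on $\mathbb R^k$ it follows that

$$v\,\langle h(Pa)\rangle=|a|^{-k}\int_{|w|\le|a|}h\ \le\ |a|^{-k}.\tag{4}$$

For $a=0$ the upper bound is infinite and holds trivially.

*The square.* Let $z$ be independent of $x$ and uniform in the ball $|z|\le\varepsilon$ of $\mathbb R^k$, with density $\varphi$. Then $Px+z$ has the bounded density $f(w)=E\varphi(w-Px)$. Moreover $\int f^2=E\,h(P(x-y))$, where $h(u)=\int\varphi(w)\varphi(w+u)\,dw$ is a probability density. By (4),

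$$v\left\langle\int f^2\right\rangle=v\,E\bigl\langle h(P(x-y))\bigr\rangle\le E|x-y|^{2-d}.\tag{5}$$

By symmetry, $\langle E|Px|^2\rangle=E|Pb|^2=\frac kd\cdot\frac d{d+2}=\frac{d-2}{d+2}$. Hence

$$v\int g^2=v\,Eg(Pb)=\frac d2\left(1-\frac{d-2}{d+2}\right)=M.$$

Dropping the positive part in $g$, and using $Ez=0$, gives in the same way

$$v\left\langle\int fg\right\rangle=v\,\langle Eg(Px+z)\rangle\ge\frac d2\left(1-\frac{d-2}{d+2}-\varepsilon^2\right)=M-\frac{d\varepsilon^2}2.$$

The last three displays combine to

$$0\le v\left\langle\int(f-g)^2\right\rangle\le E|x-y|^{2-d}-M+d\varepsilon^2.\tag{6}$$

Letting $\varepsilon\to0$ proves (3).

*Equality.* Suppose that $E|x-y|^{2-d}=M$. Summing (6) over $\varepsilon=1,\frac12,\frac13,\dots$ shows that, for almost every $P$, $f\to g$ in $L^2$ along this sequence. Since $Px+z\to Px$ in distribution, $Px$ is distributed as $Pb$. Looking at the first row of $P$, one sees that $\theta\cdot x$ is distributed as $\theta\cdot b$ for almost every unit vector $\theta$. The characteristic functions of $\mu$ and $\sigma$ are continuous and agree almost everywhere, so $\mu=\sigma$.

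Conversely, let $\mu=\sigma$. Then $f=g*\varphi$, so $\int f^2\le\int g^2$ by Jensen's inequality. Also (4) is an equality for $|a|\ge2\varepsilon$, because $h$ vanishes beyond that radius. Therefore

$$E\left[|x-y|^{2-d}\,\mathbf 1_{|x-y|\ge2\varepsilon}\right]\le v\left\langle\int f^2\right\rangle\le M,$$

and letting $\varepsilon\to0$ gives equality in (3).

***The case $d=2$.*** Identify the plane with $\mathbb C$. Assume that $\mu$ has no atoms, since otherwise $E\log|x-y|=-\infty$. Put $m=\max(|x|,|y|)$ and $\zeta=x\bar y/m^2$. Then $|\zeta|\le1$ and $|x-y|=m\,|1-\zeta|$. The two factors are bounded separately.

Let $q$ be the quantile function of $|x|^2$, so that $\int_0^1q=\frac12$. From $\log(q/u)\le q/u-1$,

$$E\log m=\int_0^1u\log q(u)\,du\le\int_0^1\bigl(u\log u+q(u)-u\bigr)\,du=-\tfrac14,\tag{7}$$

with equality exactly when $|x|^2$ is uniform on $[0,1]$.

For $n\ge1$ put $F_n(t)=E[x^n\mathbf 1_{|x|\le t}]$. Since $m^{-2n}=2n\int_m^\infty t^{-2n-1}dt$,

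$$a_n:=\frac{E\zeta^n}n=2\int_0^\infty|F_n(t)|^2\,t^{-2n-1}\,dt\ge0.$$

Fubini's theorem applies because $E|\zeta|^n\le1$. For $0<\rho<1$ one has $|1-\rho\zeta|^2-\rho|1-\zeta|^2=(1-\rho)(1-\rho|\zeta|^2)\ge0$. The power series of the logarithm then gives

$$\tfrac12\log\rho+E\log|1-\zeta|\le E\log|1-\rho\zeta|=-\sum_{n\ge1}\rho^na_n.$$

Letting $\rho\uparrow1$ and adding (7) yields $E\log|x-y|\le-\frac14-\sum a_n$, which proves (3).

If equality holds in (3), then $|x|^2$ is uniform on $[0,1]$ and every $F_n$ vanishes almost everywhere. Taking $t>1$ gives $Ex^n=0$, and then

$$E\left[x^n|x|^{2j}\right]=Ex^n-\int_0^12j\,t^{2j-1}F_n(t)\,dt=0\qquad(n,j\ge1).$$

So $\mu$ and $\sigma$ both live on the closed unit disc and agree on all polynomials in $x$ and $\bar x$. By the Weierstrass approximation theorem, $\mu=\sigma$.

Conversely, if $\mu=\sigma$, then (7) is an equality, and $\zeta$ has a rotation invariant distribution in the open unit disc. By its power series, $\log|1-\zeta|$ has mean zero on each circle $|\zeta|=r<1$. Equality in (3) follows.

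***The case $d=1$.*** Let $q$ be the quantile function of $x$. Both $q(u)^2$ and $(2u-1)^2$ have integral $\frac13$ over $(0,1)$. Since $|x-y|=\max(x,y)-\min(x,y)$,

$$E|x-y|=2\int_0^1(2u-1)\,q(u)\,du=\frac23-\int_0^1\bigl(q(u)-(2u-1)\bigr)^2du.$$

This is at most $M=\frac23$, with equality exactly when $x$ is uniform on $[-1,1]$. □

**Theorem 3** *The maximal roundness is*

$$R=\left(\frac{2d}{d+2}\right)^{-\frac12-\frac1{d-2}}\quad(d\ne2),\qquad\qquad R=e^{-1/4}\quad(d=2).$$

**Proof 3** Insert (2) and the equality cases of (3) in (1). □
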